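\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remk}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A One-Swap Proof of the Generalization Bound for Transfer Distance Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer metric learning fits a distance to a small target sample while keeping it near a metric obtained from related tasks. Luo, Liu, Tao and Xu proved a high-probability generalization bound for their decomposition based method, DTDML. The usual proof of such a bound estimates the mean of the generalization gap by resampling, and then invokes McDiarmid's inequality for the deviation. We show that the second stage is unnecessary. If two training points are swapped for fresh ones under an exponential weight, the resampling step gives both terms of the bound at once, using only $e^{-t}\ge 1-t$ and Markov's inequality. The proof is self-contained, holds for every sample size and confidence level, and yields the original constants with a small improvement. As in the original analysis, the integrated source metric is held fixed. We show that this condition cannot be dropped, and that the same proof gives a valid bound when the source weights are learned.
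\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{learned} distance is useful only if it behaves on new pairs of examples as it did on the training pairs. This is a particular concern when labeled examples are scarce. Transfer methods respond by pulling the target metric toward metrics that were trained on related source tasks. In the DTDML method of Luo, Liu, Tao and Xu~\cite{Luo}, the target metric is a sparse combination of rank-one matrices, and its distance from a weighted average of the source metrics is penalized.

The main theoretical result for DTDML is a bound on the gap between expected and empirical risk~\cite[Theorem~4]{Luo}. Its proof derives uniform stability from generalized Bregman divergences, bounds the loss and the sensitivity of the gap, estimates the mean of the gap, and finally applies McDiarmid's inequality~\cite{McD}. It is well known that a direct strong convexity argument can replace the Bregman divergences~\cite{SSSS}. The result is the simplest earlier proof that we know of. It still treats the mean and the deviation separately, and through McDiarmid's inequality it rests on a martingale decomposition and Hoeffding's lemma.

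This paper removes that part of the proof. Let $\Phi$ denote the gap. The standard estimate of $\E\Phi$ exchanges training points with test points. We perform the same exchange on $\E[\Phi e^{\lambda\Phi}]$, which is the derivative of $\E e^{\lambda\Phi}$. The exchange barely alters the weight $e^{\lambda\Phi}$, so the estimate acquires just one extra term, linear in $\lambda$. Integration and Markov's inequality then give the theorem. No constant is lost: the coefficient in~\cite{Luo} is obtained from ours by completing a square.

Section~\ref{sec:related} reviews earlier work and identifies the ideas that we borrow. Section~\ref{sec:main} gives the formulation and the results, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire proof of the main theorem. Appendix~\ref{app:weights} treats learned source weights and is not needed for it.

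\section{Related Work}
\label{sec:related}

\subsection{Generalization in metric learning}
The combination of uniform stability and McDiarmid's inequality is due to Bousquet and Elisseeff~\cite{BE}. Jin et al.~\cite{Jin} adapted it to regularized metric learning, and~\cite{Luo} builds on their analysis. Perrot and Habrard~\cite{PH} studied regularization toward a source metric and used the replacement of two examples to obtain bounds in expectation. Our deterministic estimates, collected in Lemma~\ref{lem:stability}, are standard in this line of work, and we prove stability by the argument of Shalev-Shwartz et al.~\cite{SSSS}.

A different approach uses Rademacher complexity~\cite{CGY}. It produces a term of order $N^{-1/2}$ that does not depend on the confidence level, whereas the corresponding term in~\cite{Luo} has order $N^{-1}$.

\subsection{Concentration for stable algorithms}
The closest work is that of Feldman and Vondr\'ak~\cite{FV18}, who used stability itself to prove concentration for losses of a single example. They draw many independent datasets, select one by the exponential mechanism, resample a point, and convert a bound on an expected maximum into a tail bound. Our exponential weight plays the role of their selection step, on a single dataset. The order of our bound is theirs, but the direct computation gives the constants needed here. They also report~\cite{FV19} a derivation by Weinberger and Rakhlin that controls the moment generating function through a second-moment estimate.

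Obtaining a differential inequality for a moment generating function from a resampling identity is Chatterjee's version of Stein's method~\cite{Cha}. Our one-sided form of it resembles the arguments for bounded size-biased couplings~\cite{GG}. Our contribution is to observe that this device, applied to one swap of two points, proves the bound of~\cite{Luo} in full.

Bounds with a better dependence on the stability parameter are known~\cite{FV19,BKZ}, including for pairwise losses~\cite{LLK}. Nguyen-Cung and Nguyen~\cite{NN} recently removed the remaining logarithmic factor for losses of a single example. These results need considerably longer arguments, and we use none of them.

\textbf{Notations:} The target sample $\cN=(z_1,\dots,z_N)$ consists of $N\ge2$ independent and identically distributed labeled examples. Each example $z$ has a feature vector $x\in\mathbb{R}^d$ with $\|x\|_2\le R$. The symmetric label $y(z,z')\in\{\pm1\}$ records whether two examples are similar. We write $\|x\|_A^2=x^TAx$, and $\|\cdot\|_F$ is the Frobenius norm.

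\section{Generalization of decomposition based transfer metric learning}
\label{sec:main}

\subsection{Problem formulation}
Let $g:\mathbb{R}\to[0,\infty)$ be convex and $L$-Lipschitz, for instance a hinge loss. The loss of a matrix $A$ on a pair of examples is
\[
V(A,z,z')=g\big(y(z,z')[1-\|x-x'\|_A^2]\big).
\]
Its expectation over two independent examples is the risk $\cR(A)$. Its average over the pairs $(z_i,z_j)$ with $i<j$ is the empirical risk $\cR_\cN(A)$. Since $\|x-x'\|_2\le2R$, we have
\begin{equation}
\label{eq:lip}
|V(A,z,z')-V(A',z,z')|\le K\|A-A'\|_F,
\end{equation}
where $K=4LR^2$.

Fix base vectors $u_1,\dots,u_n$, source metrics $A_1,\dots,A_m$ and parameters $\gamma_A,\gamma_B,\gamma_C>0$. Put $A(\theta)=\sum_r\theta_ru_ru_r^T$ for $\theta\in\mathbb{R}^n$, and $A_S=\sum_p\alpha_pA_p$ for a probability vector $\alpha$. The DTDML objective is
\begin{equation}
\label{eq:objective}
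\begin{split}
F_\cN(\theta)={}&\cR_\cN(A(\theta))+\frac{\gamma_A}{2}\|A(\theta)-A_S\|_F^2\\
&+\frac{\gamma_B}{2}\|\alpha\|_2^2+\gamma_C\|\theta\|_1.
\end{split}
\end{equation}
The analysis in~\cite{Luo} regards $A_S$ as determined by the source data (see Remark~1 and Appendix~B there). Accordingly, $\alpha$ is fixed until Section~\ref{sec:weights}. As in~\cite{Luo}, let $\theta_S$ be a solution of $A(\theta_S)=A_S$, and let $g_{A_S}=\sup_{z,z'}V(A_S,z,z')$.

The objective is continuous and coercive, so it has a minimizer $\theta_\cN$. We write $A_\cN=A(\theta_\cN)$ and study the gap
\[
\Phi(\cN)=\cR(A_\cN)-\cR_\cN(A_\cN).
\]

\subsection{Theoretical analysis}
\subsubsection{Uniform stability}
The analysis involves two constants,
\begin{equation}
\label{eq:constants}
\beta=\frac{8K^2}{\gamma_AN},\quad
B=g_{A_S}+K\sqrt{\frac{2(g_{A_S}+\gamma_C\|\theta_S\|_1)}{\gamma_A}}.
\end{equation}

\begin{lema}
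\label{lem:stability}
The matrix $A_\cN$ does not depend on the choice of minimizer or on the order of the sample. If $\cN$ and $\cN'$ agree outside their first two entries, then for all $z,z'$,
\begin{gather}
0\le V(A_\cN,z,z')\le B,\label{eq:range}\\
|V(A_\cN,z,z')-V(A_{\cN'},z,z')|\le\beta,\label{eq:stable}\\
\Phi(\cN)-\Phi(\cN')\le c:=2\beta+4B/N.\label{eq:gap}
\end{gather}
\end{lema}

Appendix~\ref{app:lemma} proves the lemma.

\subsubsection{Generalization error bound}
Set $M=N\beta+4B$. Written out, this is the constant of~\cite{Luo}:
\[
\begin{split}
M=\frac{1}{\gamma_A}\Big(&128L^2R^4+4\gamma_Ag_{A_S}\\
&+16\sqrt{2\gamma_A}\,LR^2\sqrt{g_{A_S}+\gamma_C\|\theta_S\|_1}\Big).
\end{split}
\]

\begin{thm}
\label{thm:main}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\cR(A_\cN)-\cR_\cN(A_\cN)\le\frac{128L^2R^4}{\gamma_AN}+M\sqrt{\frac{\ln(1/\delta)}{2N}}.
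\end{equation}
Moreover, $M$ may be replaced by $\sqrt{M^2-(N\beta)^2}$.
\end{thm}

Inequality~\eqref{eq:main} is Theorem~4 of~\cite{Luo}. Our proof is in Appendix~\ref{app:main}.

\begin{remk}
The smaller coefficient matters under weak regularization. As $\gamma_A\to0$ with the other quantities fixed, it is $O(\gamma_A^{-3/4})$, while $M$ grows like $\gamma_A^{-1}$.
\end{remk}

\subsection{Learned source weights}
\label{sec:weights}
The algorithm in~\cite{Luo} also optimizes $\alpha$ on the target sample. One might therefore read~\eqref{eq:main} with $A_S$ evaluated at the learned weights. That statement is false, because it charges nothing for choosing among the sources. A change of constants repairs it.

Suppose that $A_p=A(\theta^{(p)})$ for each $p$, as is the case when the bases are the source eigenvectors. Let $\bar B$ be the constant $B$ with $g_{A_S}$ replaced by $\max_p\sup_{z,z'}V(A_p,z,z')$ and $\|\theta_S\|_1$ replaced by $\max_p\|\theta^{(p)}\|_1$. Define
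\begin{gather*}
D=\max\Big\{\Big\|\sum_pv_pA_p\Big\|_F:\ \sum_pv_p=0,\ \|v\|_2\le1\Big\},\\
\bar\beta=\frac{8K^2}{N}\Big(\frac1{\gamma_A}+\frac{D^2}{\gamma_B}\Big).
\end{gather*}

\begin{prop}
\label{prop:weights}
Let~\eqref{eq:objective} be minimized jointly over $\theta$ and $\alpha$.
\begin{enumerate}
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Phi(\cN)\le\bar\beta+(N\bar\beta+4\bar B)\sqrt{\frac{\ln(1/\delta)}{2N}}.
\]
\item For every $\delta\in(0,1)$, there is an instance in which~\eqref{eq:main}, evaluated at the learned $A_S$, fails for every sample.
\end{enumerate}
\end{prop}

With a single source we have $D=0$, and part~1 reduces to~\eqref{eq:main}. Appendix~\ref{app:weights} proves both parts.

\section{Conclusion and Discussion}
\label{sec:conclusion}
The generalization bound for DTDML follows from three elementary estimates and one weighted swap. The standard proof already needs all three estimates, and it uses the same kind of swap to bound the mean, which is the case $\lambda=0$ of~\eqref{eq:ode} below. Allowing $\lambda>0$ costs one application of $e^{-t}\ge1-t$ and makes McDiarmid's inequality unnecessary.

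The probabilistic argument uses the objective only through Lemma~\ref{lem:stability}. It therefore applies to any uniformly stable algorithm that ignores the order of its sample and has a bounded, nonnegative, symmetric pairwise loss.

\appendices

\section{Proof of Lemma~\ref{lem:stability}}
\label{app:lemma}
\begin{IEEEproof}
Let $\theta,\theta'$ be any minimizers for $\cN,\cN'$. Put $A=A(\theta)$, $A'=A(\theta')$ and $\rho=\|A-A'\|_F$. The inequality $F_\cN(\theta)\le F_\cN(\theta_S)$ gives
\[
\frac{\gamma_A}{2}\|A-A_S\|_F^2\le g_{A_S}+\gamma_C\|\theta_S\|_1,
\]
and~\eqref{eq:range} follows from~\eqref{eq:lip}.

The Frobenius term of~\eqref{eq:objective} is quadratic and the other terms are convex. Hence, for $0<t<1$,
\[
\begin{split}
0&\le F_\cN(\theta+t(\theta'-\theta))-F_\cN(\theta)\\
&\le t\,[F_\cN(\theta')-F_\cN(\theta)]-t(1-t)\gamma_A\rho^2/2.
\end{split}
\]
Dividing by $t$ and letting $t\to0$ gives $\gamma_A\rho^2/2\le F_\cN(\theta')-F_\cN(\theta)$. Add the same inequality with the samples interchanged. The penalties cancel, leaving
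\begin{equation}
\label{eq:growth}
\gamma_A\rho^2\le[\cR_\cN(A')-\cR_\cN(A)]-[\cR_{\cN'}(A')-\cR_{\cN'}(A)].
\end{equation}
So far the two samples were arbitrary. If $\cN'$ is $\cN$ or a reordering of it, the right side vanishes, which proves the first assertion.\footnote{Since all learned matrices lie in one bounded set, \eqref{eq:growth} also shows that $A_\cN$ is continuous in the feature vectors when the pair labels are fixed. In particular, it is measurable.}

Now let the samples agree outside their first two entries. The fraction of pairs that involve either entry is
\[
(2N-3)\Big/\binom N2\le\frac4N.
\]
Only these pairs contribute to the right side of~\eqref{eq:growth}, and each contributes at most $2K\rho$ by~\eqref{eq:lip}. Thus $\gamma_A\rho^2\le8K\rho/N$, so $K\rho\le\beta$, which gives~\eqref{eq:stable}. Finally,
\[
\begin{split}
\Phi(\cN)-\Phi(\cN')={}&[\cR(A)-\cR(A')]\\
&+[\cR_\cN(A')-\cR_\cN(A)]\\
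&+[\cR_{\cN'}(A')-\cR_\cN(A')].
\end{split}
\]
The first two brackets are each at most $\beta$ by~\eqref{eq:stable}. The third is at most $4B/N$ by~\eqref{eq:range} and the same count of pairs.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{IEEEproof}
If $B=0$, the gap is zero, so assume $B>0$. Draw two fresh independent examples and let $\cN'=(z_1',z_2',z_3,\dots,z_N)$. Write $\Phi=\Phi(\cN)$, $\Phi'=\Phi(\cN')$ and
\[
\ell=V(A_\cN,z_1',z_2'),\qquad \ell'=V(A_{\cN'},z_1',z_2').
\]
The fresh pair is a test pair for $\cN$ and a training pair for $\cN'$. Therefore, for $\lambda\ge0$,
\begin{align*}
\E[\ell e^{\lambda\Phi}]&=\E[\cR(A_\cN)e^{\lambda\Phi}],\\
\E[\ell'e^{\lambda\Phi'}]&=\E[V(A_\cN,z_1,z_2)e^{\lambda\Phi}]=\E[\cR_\cN(A_\cN)e^{\lambda\Phi}].
\end{align*}
The first line uses independence. The second uses that $\cN'$ has the law of $\cN$, and that $A_\cN$ and $\Phi$ ignore the order of the sample.

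By~\eqref{eq:gap}, $e^{\lambda\Phi'}\ge e^{-\lambda c}e^{\lambda\Phi}\ge(1-\lambda c)e^{\lambda\Phi}$. Subtract the two identities, and use $0\le\ell'\le B$ and $\ell-\ell'\le\beta$:
\begin{equation}
\label{eq:ode}
\begin{split}
\E[\Phi e^{\lambda\Phi}]&=\E[\ell e^{\lambda\Phi}-\ell'e^{\lambda\Phi'}]\\
&\le\E[(\ell-\ell'+\lambda c\,\ell')e^{\lambda\Phi}]\\
&\le(\beta+\lambda Bc)\,\E e^{\lambda\Phi}.
\end{split}
\end{equation}
Since $\Phi$ is bounded, this says that $\frac{d}{d\lambda}\ln\E e^{\lambda\Phi}\le\beta+\lambda Bc$. Integrating from $0$ gives $\E e^{\lambda(\Phi-\beta)}\le e^{\lambda^2Bc/2}$. For $s>0$, Markov's inequality with $\lambda=s/(Bc)$ yields
\[
\Pr(\Phi>\beta+s)\le e^{-s^2/(2Bc)}.
\]
Take $s=\sqrt{2Bc\ln(1/\delta)}$. Both assertions follow, because $\beta=128L^2R^4/(\gamma_AN)$ and
\[
4NBc=8N\beta B+16B^2=M^2-(N\beta)^2\le M^2.
\]
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:weights}}
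\label{app:weights}
\begin{IEEEproof}
1) By Appendix~\ref{app:main}, it suffices to check Lemma~\ref{lem:stability} with $\bar B$ and $\bar\beta$. If $(\theta,\alpha)$ is a joint minimizer, then $\theta$ is optimal for that $\alpha$. Apply~\eqref{eq:range} with $\theta_S=\sum_p\alpha_p\theta^{(p)}$. By convexity of the loss and of the norm, the resulting bound is at most $\bar B$.

For joint minimizers $(\theta,\alpha)$ and $(\theta',\alpha')$, the argument along the segment between them gives~\eqref{eq:growth} with left side
\[
q=\gamma_A\Big\|A-A'-\sum_p(\alpha_p-\alpha_p')A_p\Big\|_F^2+\gamma_B\|\alpha-\alpha'\|_2^2.
\]
The triangle and Cauchy--Schwarz inequalities give $\rho^2\le(1/\gamma_A+D^2/\gamma_B)\,q$. Uniqueness, symmetry and measurability follow as before. When two entries are replaced, $q\le8K\rho/N$, so $K\rho\le\bar\beta$. The proof of~\eqref{eq:gap} is unchanged.

2) Let $d=2N$, let $x$ be uniform on the standard basis of $\mathbb{R}^d$, and use this basis for the $u_r$. Declare all pairs similar and take $g(t)=\max(0,-t)$, the loss used in~\cite{Luo}. Then $L=R=1$, $K=4$ and
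\[
V(A,z,z')=\max(0,\|x-x'\|_A^2-1).
\]
The sources are all diagonal matrices with $N$ diagonal entries equal to $2$ and the others equal to $0$. Set $\gamma_A=N$, $\gamma_B=2/N$ and $\gamma_C=1/(2N^2)$.

For every $\alpha$, the matrix $A_S$ is diagonal, with entries in $[0,2]$ and trace $2N$. Hence $g_{A_S}\le3$, $\|\theta_S\|_1=2N$ and
\[
\cR(A_S)\ge\E\|x-x'\|_{A_S}^2-1=1-1/N.
\]
For fixed $\delta$, the right side of~\eqref{eq:main} is thus $O(N^{-1/2})$, uniformly in $\alpha$.

Any sample uses at most $N$ coordinates, so some source vanishes on all of them. Putting all the weight on that source and taking $A(\theta)$ equal to it gives the objective value $\gamma_B/2+2N\gamma_C=2/N$. A joint minimizer therefore satisfies $\cR_\cN(A_\cN)\le2/N$ and $\|A_\cN-A_S\|_F\le2/N$. By~\eqref{eq:lip},
\[
\Phi(\cN)\ge\Big(1-\frac1N\Big)-\frac8N-\frac2N=1-\frac{11}{N}
\]
for every sample. This violates~\eqref{eq:main} once $N$ is large.
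\end{IEEEproof}

\end{document}
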